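# Totally Preserving Matching Measures: Easy with One Incomparable Pair, Hard with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In filter-based profile matching, weights on the concepts of a finite lattice determine how well one profile fits another. The weights *totally preserve* an expert's judgement if they reproduce all of the expert's comparisons between matching values. Martinez Gil, Paoletti, Rácz, Sali and Schewe left open whether their plausibility constraints can be extended so as to guarantee such weights. We show that linear conditions suffice if the lattice has at most one pair of incomparable concepts. With two or more such pairs, deciding total preservation is NP-hard on every sequence of lattices whose $n$-th member has at least $n$ concepts and can be computed, with all its filters, in time polynomial in $n$. Unless NP = coNP, no system of constraints with efficiently verifiable violations characterises total preservation on any such sequence. On a chain with one additional concept the problem is complete for the existential theory of the reals. This holds even if the expert merely exchanges two neighbouring values of a given matching measure. One such exchange can force integer weights of doubly exponential size.

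*Keywords:* profile matching, lattice, filter, matching measure, plausibility constraint, existential theory of the reals

## 1. Introduction

A recruiting system has to compare the skills of an applicant with the requirements of a job. In the theory of Martinez Gil, Paoletti, Rácz, Sali and Schewe [1], both are upward closed sets, called filters, in a lattice of concepts. Each concept has a weight, and the matching value is the share of the requested weight that the applicant supplies. The weights are to be learned from a human expert whose judgements obey eight plausibility constraints.

An expert may be asked which of two applicants fits one job better. The answer is a linear inequality between weights, and [1] concentrates on comparisons that are linear in this way. A system that uses one acceptance threshold for all jobs needs more: it must know whether one applicant fits one job better than another applicant fits another job. Weights that reproduce all such comparisons are called totally preserving.

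The eight constraints do not guarantee such weights. The authors of [1, Section 4.4] pose as an open problem whether further necessary conditions can close the gap. For an answer to be useful, an expert who violates a condition should be able to be shown the violation. We therefore ask for necessary and sufficient conditions whose violations can be verified in polynomial time.

### 1.1. Our Contribution

We answer this question for lattices with polynomially many filters, assuming NP ≠ coNP for the negative part. Throughout, the input contains the expert's complete table of judgements.

1. With at most one pair of incomparable concepts, total preservation is characterised by a system of linear conditions and is decidable in polynomial time (Theorem 3.2).

2. Two incomparable pairs make the problem NP-hard, wherever in the lattice they lie. This holds on every *explicit* sequence of such lattices, meaning that the $n$-th lattice has at least $n$ concepts and can be computed with all its filters in time polynomial in $n$. The expert may be assumed to be plausible and to declare no avoidable ties. Hence conditions of the desired kind do not exist unless NP = coNP (Theorem 5.5 and Corollary 5.6).

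3. On a chain with one additional concept the problem is $\exists\mathbb R$-complete, that is, equivalent to deciding arbitrary systems of real polynomial inequalities. This remains true if weights are supplied that get all comparisons right except one. Correcting that comparison can require integer weights with $2^{\Omega(n)}$ bits on $n$ concepts, which is optimal up to the constant in the exponent (Theorem 4.5).

The third result concerns the maintenance of matching measures: a single correction can be as hard as the whole learning problem.

### 1.2. Related Work

Filter-based matching goes back to Popov and Jebelean [2]. Weights, plausibility and total preservation were introduced in [1]. The only result of [1] that we use is that matching measures are plausible. In particular, we do not use its Lemma 4.4, to which the non-additive order of Kraft, Pratt and Seidenberg [3] is a counterexample.

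On a chain, taking logarithms turns our problem into difference measurement. Scott and Suppes [4] showed that this has no finite universal axiomatisation, and Scott [5] characterised it by linear cancellation conditions. Our positive result is a small extension of Scott's approach. Our negative result also excludes infinite schemes of his kind. General algebraic criteria for polynomial measurement and for comparative conditional probability are studied in [6, 7] and discussed in [8].

A matching value is a conditional probability. The closest complexity result is that of Mossé, Ibeling and Icard [9], who prove that satisfiability in the logic of comparative conditional probability is $\exists\mathbb R$-complete and note that irrational probabilities can be forced. A formula of that logic selects a few comparisons between arbitrary events. In our problem the events must be filters and *every* comparison must be specified. A reduction therefore has to write down all comparisons without knowing a solution.

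The same difficulty occurs for planar order types, where it was overcome by Mnëv [10] and Shor [11]; see [12] for an exposition and [13] for doubly exponential coordinates. From this work we take the ideas of separating scales and of replacing equations by one-sided inequalities. Confining variables to a tiny range is also a known technique [14]. Our reduction for two incomparable pairs adapts the idea of Pardalos and Vavasis [15] and Matsui [16] that a single square can force many variables to be integral.

### 1.3. Organisation of the Article

Section 2 gives the definitions and three general lemmas. Section 3 treats lattices with at most one incomparable pair. Section 4 treats a chain with one additional concept, and Section 5 treats arbitrary lattices with at least two incomparable pairs. Section 6 concludes.

## 2. Matching Measures and Assessments

In this section we reduce an expert's judgement to an order and show how such orders can be constructed and moved between lattices.

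### 2.1. Plausibility and Total Preservation

Let $\mathcal L$ be a finite lattice, whose elements are called concepts. As in [1], a *filter* is any non-empty upward closed subset. A *weighting* $w$ gives each concept a positive weight and is extended additively to sets. Its *matching measure* is
$$\mu_w(F,G)=w(F\cap G)/w(G).$$
Scaling $w$ does not affect $\mu_w$, so we do not normalise.

**Definition 2.1** ([1]). A function $h$ from pairs of filters to $[0,1]$ is *plausible* if the following hold whenever all arguments are filters.

1. $h(F,G)=1$ if $G\subseteq F$.
2. $h(F,G)=h(F\cap G,G)$.
3. $h(F,G)<h(F,G\setminus\{C\})$ if $C\in G\setminus F$.
4. $h(F,G)\le h(F\cup\{C\},G\cup\{C\})$.
5. An inequality $h(F_1,G)<h(F_2,G)$ persists when a concept of $G\setminus(F_1\cup F_2)$ is added to both $F_1$ and $F_2$.
6. If $F\cap F_1\cap G=F\cap F_2\cap G$, then $h(F_1,G)>h(F_2,G)$ iff $h(F,F_1\cap G)<h(F,F_2\cap G)$.
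7. If $F\cap G_1=F\cap G_2$, an inequality $h(F,G_1)<h(F,G_2)$ persists when a concept of $G_1\cap G_2$ is added to $F$.
8. An inequality $h(F_1,G)<h(F_2,G)$ persists when $G$ is changed without changing $F_1\cap G$ and $F_2\cap G$.

A weighting $w$ *totally preserves* $h$ if $\mu_w$ and $h$ order all pairs of filters in the same way, including ties. If such a $w$ exists, we call $h$ *preservable*.

Every matching measure is plausible [1, Lemma 4.1].

A *term* is a pair $(F,G)$ of filters with $F\subsetneq G$. Its *quotient* is $w(G)/w(F)$, the reciprocal of its matching value. By constraints 1–3, a plausible $h$ is determined by its values on terms, and these values are less than 1. Only their order matters.

We therefore call an ordering of the terms, with ties allowed, an *assessment*. We identify it with any $h$ that satisfies constraints 1 and 2 and takes correspondingly ordered values below 1 on the terms. It is *tie-free* if no two distinct terms are tied.

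**Lemma 2.1.** *Suppose that $w$ gives different weights to different filters. Then every assessment obtained from $\mu_w$ by breaking some or all ties between terms is plausible.*

*Proof.* Consider two pairs compared in one of the constraints 3–8. With one exception, they share the numerator filter $F\cap G$ or the denominator filter $G$. If they are tied under $\mu_w$, they then share both. The exception is constraint 4 with $C\notin G$. There the values are $a/b$ and $(a+c)/(b+c)$ with $c>0$, and they are equal only if both are 1. So breaking ties changes none of the comparisons that occur in the constraints. ∎

### 2.2. Comparison Tables

A *table* declares, for any two distinct terms, which has the smaller matching value. It need not be transitive. It is *realisable* if some weighting makes all its entries correct. In this subsection, running times are polynomial in the number of filters of $\mathcal L$.

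**Lemma 2.2.** *Given a table on a lattice $\mathcal L$ with at least four concepts, one can compute a plausible tie-free assessment that is preservable iff the table is realisable.*

*Proof.* If the table is a linear order and is plausible, return it. Otherwise it is not realisable, and we return the following assessment.

List the concepts so that every initial segment is a filter, and give them the weights $1,2,6,18,54,\dots$. Different filters get different weights. The first four initial segments $F_1,\dots,F_4$ weigh $1,3,9,27$. Break all ties, in such a way that
$$h(F_1,F_2)<h(F_3,F_4)\quad\text{and}\quad h(F_1,F_3)>h(F_2,F_4).$$
The result is plausible by Lemma 2.1. It is not preservable, since the two inequalities demand opposite signs of $w(F_1)w(F_4)-w(F_2)w(F_3)$. ∎

**Lemma 2.3.** *Let $\mathcal K\subseteq\mathcal L$ contain the top of $\mathcal L$ and be a lattice in the induced order. Given a table on $\mathcal K$, one can compute a table on $\mathcal L$ that is realisable iff the given one is.*

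*Proof.* Let $\omega_1,\omega_2,\dots$ be the weights of the concepts outside $\mathcal K$. The comparison of distinct terms $(F,G)$ and $(F',G')$ of $\mathcal L$ is the sign of
$$\Delta=w(F)w(G')-w(F')w(G).$$
As a polynomial in all weights, $\Delta$ is non-zero, because different filters give non-proportional linear forms. Regard it as a polynomial in the $\omega_i$. Let $a,b,a',b'$ be the weights of the traces of $F,G,F',G'$ on $\mathcal K$. Assuming that the weights on $\mathcal K$ realise the given table, we can read off the following signs.

The constant coefficient is $ab'-a'b$, and its sign is given by the table. It vanishes only if the two terms have the same traces, or if each term has two equal traces. In these two cases every linear coefficient has the form $\kappa c+\kappa'c'$, where $\kappa,\kappa'\in\{0,\pm1\}$ and $c,c'$ are weights of filters of $\mathcal K$. The terms with denominator $\mathcal K$ order these filters strictly by weight. So the sign of such a coefficient is known, and it is zero only if it vanishes for all weights. The quadratic coefficients are known integers.

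Put $\omega_i=\delta^{3^i}$. Distinct monomials of degree at most two become distinct powers of $\delta$. Define the new entry by the sign of the non-zero coefficient with the least exponent, as read off above. If the given table is realisable, a small $\delta>0$ realises the new one.

Conversely, let $w$ realise the new table. Let $\rho(D)$ be the join in $\mathcal K$ of $\{C\in\mathcal K: C\le D\}$. The map $\rho$ is monotone and fixes $\mathcal K$. Hence, for each filter $F$ of $\mathcal K$, the set $\rho^{-1}(F)$ is a filter of $\mathcal L$ with trace $F$. Entries for terms made of such filters are decided by the constant coefficient. Thus $C\mapsto w(\rho^{-1}(C))$ realises the given table. ∎

## 3. Lattices with at Most One Incomparable Pair

Comparisons of matching values are linear in the logarithms of the filter weights. The non-linearity comes from incomparable concepts. In this section we show that one incomparable pair can be handled by rescaling the logarithms.

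A *diamond* consists of four distinct filters $H$, $H\cup\{A\}$, $H\cup\{B\}$ and $H\cup\{A,B\}$. Let $\alpha,\beta,\gamma$ be the logarithms of the ratios of the last three weights to $w(H)$. Then $e^\gamma=e^\alpha+e^\beta-1$. We call $\eta=\alpha+\beta-\gamma$ the *defect* of the diamond.

**Lemma 3.1.** *Every diamond satisfies*
$$\frac{\alpha\beta}{1+2\max(\alpha,\beta)}\le\eta<\alpha\beta .$$

*Proof.* By symmetry assume $\beta\le\alpha$. The defect vanishes at $\beta=0$, and its derivative with respect to $\beta$ is $(e^\alpha-1)/(e^\alpha+e^\beta-1)$. On $[0,\alpha]$ this is at most $1-e^{-\alpha}<\alpha$ and at least $(e^\alpha-1)/(2e^\alpha-1)\ge\alpha/(1+2\alpha)$. ∎

A concept that is comparable with two incomparable concepts lies above both or below both. So if $\{A,B\}$ is the only incomparable pair, the filters form a chain except for one diamond, in which $H$ is the set of concepts above $A$ and $B$.

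**Theorem 3.2.** *Let $\mathcal L$ have at most one incomparable pair. An assessment $h$ is preservable iff there are real numbers $u(F)$, one for each filter, such that*

1. *$u(F)<u(G)$ for each term $(F,G)$;*
2. *the differences $u(F)-u(G)$ order the terms as $h$ does;*
3. *$u(H)+u(H\cup\{A,B\})<u(H\cup\{A\})+u(H\cup\{B\})$ for the diamond, if there is one.*

*In particular, preservability on these lattices is decidable in polynomial time.*

*Proof.* For necessity take $u=\log w$ and use Lemma 3.1.

For sufficiency, note that $W(F)=e^{tu(F)}$ is strictly increasing and its ratios order the terms correctly, for every $t>0$. On a chain, the increments of $W$ are the required weights.

If there is a diamond, let $\alpha,\beta,\gamma$ be the corresponding differences of $u$. The increments of $W$ define a weighting as soon as
$$\psi(t)=1+e^{t\gamma}-e^{t\alpha}-e^{t\beta}=0 .$$
We have $\psi(0)=0$, and $\psi'(0)<0$ by condition 3. Since $\gamma>\alpha,\beta>0$, we also have $\psi(t)\to\infty$. So $\psi$ has a positive root.

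The three conditions can be tested by linear programming. ∎

## 4. A Chain with One Additional Concept

In this section we encode arbitrary systems of quadratic inequalities in assessments.

Let $\mathcal N_n$ consist of a chain $C_1>\dots>C_n$ and a concept $A$ with $C_1>A>C_n$ that is incomparable with the other $C_i$. For each $i<n$ it has the *plain* filter $\{C_1,\dots,C_i\}$ and the *augmented* filter $\{C_1,\dots,C_i,A\}$. The only other filter is the whole lattice.

**Example 4.1.** The chain may record years of programming experience, while $A$ stands for a language skill. The lattice $\mathcal N_4$ is the pentagon, the running example of [1, Section 3].

We scale weights so that $w(A)=1$. A weighting then amounts to an increasing positive sequence of weights for the plain filters, together with a sufficiently large total weight.

### 4.1. Quadratic Systems and Cycles

A *quadratic system* $\Sigma$ consists of conditions $f_k(v)>0$ or $f_k(v)=0$ on positive unknowns $v_1,\dots,v_d$, where each $f_k$ is a non-zero homogeneous quadratic polynomial with integer coefficients. Its *size* $s$ is $d$ plus the sum of the absolute values of all coefficients.

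We introduce variables, called *generators*, each with a *base value*. A star denotes evaluation at the base values.

| Generators | Base values |
|---|---|
| $x_0,\dots,x_d$ | all $5$ |
| $y_1,y_2,y_3,y_4$ | $2,\ 6,\ 3,\ 4$ |
| $p_k$, one for each condition | $144+4s+k$ |

For an inequality put
$$\Phi_k=f_k(x_1-x_0,\dots,x_d-x_{d-1})-(y_3y_4-y_1y_2).$$
For an equation omit the last bracket. In both cases $\Phi_k^*=0$.

Fix $k$. Expanding without collecting terms, and writing integer coefficients as repeated summands, gives
$$\Phi_k=\sum_{t=1}^{2r+2}\tau_t\,g_tg'_t ,$$
where $\tau_t=\pm1$, the $g_t,g_t'$ are generators, and $1\le r\le 2s$. Let $e_1,\dots,e_{2r+2}$ be the sequence
$$1/y_1,\quad \underbrace{1/p_k,\dots,1/p_k}_{r},\quad -1/y_1,\quad \underbrace{-1/p_k,\dots,-1/p_k}_{r}.$$
The *cycle* of condition $k$ consists of the six *steps*
$$+1,\quad +g_t,\quad \tau_tg_tg'_t,\quad -g_t,\quad -1,\quad e_t$$
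for $t=1,\dots,2r+2$ in turn. Write step $j$ as $\sigma_jm_j$, with a sign $\sigma_j$ and a Laurent monomial $m_j$. Indices run from 1 to $N=6(2r+2)$ and are read cyclically. Put $S_j=\sum_{i\le j}\sigma_im_i^*$.

**Lemma 4.1.**

1. *The steps sum to $\Phi_k$. In particular $S_N=S_0=0$.*
2. *For each $j$ there is a generator $g$ with $m_{j+1}=gm_j$ or $m_{j+1}=m_j/g$. The first holds if both steps are positive, and the second if both are negative.*
3. *The numbers $S_0,\dots,S_{N-1}$ are distinct.*

*Proof.* The first two statements follow by inspection.

For the third, evaluate at the base values. The six partial sums preceding the steps of group $t$ differ from the first of them by
$$0,\quad 1,\quad 1+g_t,\quad 1+g_t+\tau_tg_tg_t',\quad 1+\tau_tg_tg_t',\quad \tau_tg_tg_t' .$$
These are distinct integers, as $g_tg_t'>1+g_t$. The common fractional part of the six sums is $e_1+\dots+e_{t-1}$. As $t$ increases it takes the values
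$$0,\ \tfrac12,\ \tfrac12+\tfrac1{p_k},\ \dots,\ \tfrac12+\tfrac r{p_k},\ \tfrac r{p_k},\ \dots,\ \tfrac1{p_k},$$
which are distinct and below 1 because $p_k>2r$. ∎

### 4.2. The Base Weighting

We now specify the concepts of the chain together with a weighting $w^*$. The symbols $T_k,T_g,T_y,T_\bot$ are independent indeterminates for the moment.

* Each step $j$ of cycle $k$ gets one concept. Its two filters are called $I_j$ and $O_j$, where $I_j$ is the plain one iff $\sigma_j=1$. Thus every weighting satisfies
$$w(O_j)=w(I_j)+\sigma_j. \tag{1}$$
We put $w^*(I_j)=(T_k+S_{j-1})/m_j^*$ and $w^*(O_j)=(T_k+S_j)/m_j^*$.
* Each generator $g$ of the form $x_i$ or $p_k$ gets two concepts, whose plain filters weigh $T_g$ and $g^*T_g$. These two filters form the *reference term* of $g$.
* Five more concepts have plain filters $R_0,\dots,R_4$ of weights $T_y,2T_y,12T_y,36T_y,144T_y$. The reference term of $y_i$ is $(R_{i-1},R_i)$.
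* The bottom concept brings the total weight to $T_\bot$.

Group the filters into *families*, two filters being in the same family if their weights are proportional as polynomials. By Lemma 4.1, the families with more than one member are the sets $\{O_j,I_{j+1}\}$, which we call *links*, the reference terms of the $x_i$ and $p_k$, and $\{R_0,\dots,R_4\}$.

Now substitute integers for the indeterminates. We require that all filter weights are at least 1, that $T_\bot$ is the largest, and that
$$w^*(F)w^*(G')=w^*(F')w^*(G)\ \text{ holds only if it is a polynomial identity.} \tag{2}$$
This can be done in polynomial time, one indeterminate after another with $T_\bot$ last. Indeed, $O(s^4)$ polynomials of degree two have to stay non-zero, and each excludes at most two values at each stage.

By (2), different filters have different weights. Sorting the concepts by the weights of their plain filters gives a lattice $\mathcal N_n$ with $n=O(s)$ and a weighting $w^*$ on it. Call a term *inner* if its two filters are in one family, and *outer* otherwise.

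**Lemma 4.2.**

1. *Any two filters of a family are nested, so they form a term.*
2. *Under $w^*$, an outer term is tied with at most one other term, which is also outer.*
3. *Two tied outer terms can be written as $(F,G)$ and $(F',G')$, where $(F,F')$ and $(G,G')$ are tied inner terms from different families.*

*Proof.* Two plain filters are nested, and so are two augmented ones. A link contains one filter of each kind only if $\sigma_j=\sigma_{j+1}$. By Lemma 4.1(2), its augmented filter then weighs at least twice as much as its plain one, and hence at least 1 more. So it contains the plain one.

Let $(F,G)$ be outer and tied with a different term $(F',G')$. By (2) and unique factorisation, $F'$ is in the family of $F$, and $G'$ is in the family of $G$. Moreover,
$$w^*(F')/w^*(F)=w^*(G')/w^*(G)\ne1 .$$
Exchanging the two terms if necessary gives statement 3. One of the two families has only two members, so no third term has the same value. ∎

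### 4.3. The Assessment

The link $\{O_j,I_{j+1}\}$ *belongs to* the generator $g$ of Lemma 4.1(2). It is *rising* if $m_{j+1}=gm_j$, and is then the term $(I_{j+1},O_j)$. Otherwise it is *falling*, and is the term $(O_j,I_{j+1})$. In both cases its quotient under $w^*$ is $g^*$.

Besides links and reference terms, the only inner terms are $(R_0,R_2)$ and $(R_2,R_4)$, both of quotient 12, and four terms of quotients $18,36,72,144$.

Number the links of the inequality cycles consecutively from 1, following each cycle from $j=1$ to $j=N$. The *offset* of such a link is its number if it is rising, and minus its number if it is falling. Reference terms and links of equation cycles have offset 0.

We obtain the assessment $h_\Sigma$ from $\mu_{w^*}$ by treating the ties as follows.

* **(a)** The links and the reference term of one generator have their quotients ordered like their offsets. All those of $x_{i-1}$ have smaller quotients than all those of $x_i$.
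* **(b)** The quotient of $(R_0,R_2)$ is smaller than that of $(R_2,R_4)$.
* **(c)** Tied outer terms $(F,G)$ and $(F',G')$ compare as the inner terms $(F,F')$ and $(G,G')$ do.

These rules cover all ties, and $h_\Sigma$ is plausible by Lemma 2.1. If $\Sigma$ has no equations, it is tie-free.

Rule (c) holds for every weighting, as both comparisons express the sign of $w(F)w(G')-w(F')w(G)$. So a weighting sufficiently close to $w^*$ totally preserves $h_\Sigma$ as soon as it satisfies (a) and (b).

**Lemma 4.3.** *Let $w$ totally preserve $h_\Sigma$, and give each generator the quotient of its reference term as its value. Then $v_i=x_i-x_{i-1}$ is a solution of $\Sigma$.*

*Proof.* Rule (a) gives $v_i>0$, and rule (b) gives $y_3y_4>y_1y_2$. In an inequality cycle, a rising link of $g$ has quotient greater than $g$, and a falling link has quotient less than $g$. In both cases, using (1),
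$$m_{j+1}w(I_{j+1})<m_jw(O_j)=m_jw(I_j)+\sigma_jm_j .$$
Summing around the cycle gives $\Phi_k>0$, so $f_k(v)>y_3y_4-y_1y_2>0$. In an equation cycle the same computation holds with equality and gives $f_k(v)=0$. ∎

**Lemma 4.4.** *If $\Sigma$ is solvable, then $h_\Sigma$ is preservable. If $\Sigma$ has no equations, then, whether it is solvable or not, one can compute in time polynomial in $s$ a rational weighting that agrees with $h_\Sigma$ except that comparison (b) is reversed.*

*Proof.* Take a positive vector $v$ and a number $z\neq0$ such that $f_k(v)=0$ for all equations and $f_k(v)>z$ for all inequalities. For small $\varepsilon>0$ put
$$x_i=5+\varepsilon(v_1+\dots+v_i),\qquad y_4=4+\varepsilon^2z/3,$$
and leave the other generators at their base values. Then $y_3y_4-y_1y_2=\varepsilon^2z$. We have $\Phi_k=0$ for equations and $\Phi_k=\varepsilon^2(f_k(v)-z)$ for inequalities.

Keep the weights $T_g$, $T_y$ and $T_\bot$, and give the reference terms these values as quotients. In cycle $k$ start with $w(I_1)=T_k$. Determine the further weights from (1) and from the rule that, for $j<N$, a link with generator $g$ and offset $o$ has quotient $g+o\varepsilon^3$. Then
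$$m_Nw(O_N)=T_k+\Phi_k+O(\varepsilon^3),$$
with no error term in an equation cycle. Since $m_N=1/p_k$, the last link is rising and has quotient
$$p_k(1+\Phi_k/T_k)+O(\varepsilon^3).$$
In an equation cycle this is exactly $p_k$. In an inequality cycle it exceeds $p_k$ by an amount of order $\varepsilon^2$. It is therefore the largest quotient belonging to $p_k$, as its offset requires.

Thus (a) holds for small $\varepsilon$, and $w\to w^*$ as $\varepsilon\to0$. Comparison (b) holds if $z>0$ and is reversed if $z<0$. No instance of (c) depends on (b), because the two terms in (b) lie in the same family.

For the first claim take a solution $v$ and a small $z>0$. For the second take $v=(1,\dots,1)$ and $z=-s$. The weights are then rational functions of $\varepsilon$ of polynomial degree and coefficient length. By Cauchy's bound on non-zero roots, all relevant signs have stabilised for some $\varepsilon=2^{-\mathrm{poly}(s)}$. ∎

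### 4.4. The Cost of a Single Correction

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP. We use the theorem of Mnëv and Shor that the following problem is $\exists\mathbb R$-complete: given a non-zero sign for each triple of indices, decide whether these are the orientations of the triples of a planar point set [10, 11, 12].

**Theorem 4.5.**

1. *Preservability on the lattices $\mathcal N_n$ is $\exists\mathbb R$-complete. It is already hard for plausible tie-free assessments that arise from the order of a given rational weighting by exchanging two neighbouring terms.*
2. *For infinitely many $n$ there is such an assessment on $\mathcal N_n$ that is preservable, where the given weights have polynomially many bits but every totally preserving integer weighting has total weight at least $2^{2^{\Omega(n)}}$.*
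3. *If ties are allowed, then for infinitely many $n$ there is a preservable assessment on $\mathcal N_n$ for which the weights of every totally preserving weighting generate a field of degree at least $2^{\Omega(n)}$ over $\mathbb Q$.*

*Proof.* (1) An assessment is a list of quadratic conditions on the weights, which gives membership. The orientation of three points is the sign of a quadratic form with six coefficients $\pm1$, and a translation makes all coordinates positive. So the point problem is a quadratic system of polynomial size without equations. Lemmas 4.3 and 4.4 give the reduction. The two terms in (b) are neighbours, since they form a whole tie class of $w^*$.

(2) Take the solvable system
$$v_1v_2>2v_1^2,\qquad v_1v_{i+1}>v_i^2\quad(2\le i<d),$$
for which $n=\Theta(d)$. Every solution has $v_d/v_1>2^{2^{d-2}}$. For integer weights of total $W$, the solution in Lemma 4.3 has $v_d\le W$ and $v_1\ge W^{-2}$. Hence $W^3>2^{2^{d-2}}$.

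(3) Take $v_1v_2=2v_1^2$ and $v_{i+1}^2=v_1v_i$ for $2\le i<d$. Then $v_d/v_1$ is a $2^{d-2}$-th root of 2, which has degree $2^{d-2}$. By Lemma 4.3 it lies in the field generated by the weights. ∎

The bound in (2) is optimal up to the constant in $\Omega(n)$. A solvable system of strict quadratic inequalities in $n$ variables with bounded integer coefficients has a rational solution with $2^{O(n)}$ bits [17, Theorem 13.15]. So every preservable tie-free assessment on any lattice with $n$ concepts has totally preserving integer weights of size $2^{2^{O(n)}}$.

## 5. Lattices with Two Incomparable Pairs

The lattice $\mathcal N_n$ has many incomparable pairs. In this section we show that two are enough for NP-hardness. A long chain can impose linear inequalities on logarithms of quotients. One diamond then bounds the scale of the logarithms, and a second diamond approximately computes a square.

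### 5.1. Stacks and Linear Inequalities

A *block* is a finite poset with a greatest element, its *head*, that becomes a lattice when a new least element is added. A *stack* is obtained by placing blocks entirely above one another, with a one-element block at the bottom. Every stack is a lattice.

A *span* is an ordered pair of distinct filters of one block. Under a weighting of that block it has the value $\lambda(F,G)=\log(w(G)/w(F))$. It is *nested* if $F\subset G$. A *plan* for a collection of blocks is a linear order on all their spans together with the symbol 0. Weightings of the blocks *meet* the plan if the values are in this strict order.

**Lemma 5.1.** *Given a stack and a plan for its blocks, one can compute in polynomial time a table on the stack with the following properties. If the plan can be met, the table is realisable. If the table is realisable, the blocks have weightings that order the nested spans as the plan does.*

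*Proof.* Number the blocks from the top, and let $i(F)$ be the last block met by a filter $F$ of the stack. Then $F$ is determined by a filter of that block, and we identify the two.

Suppose that block weightings $w_i$ meet the plan. For large $T$ there is a weighting of the stack with
$$w(F)=T^{3^{i(F)}}\,w_{i(F)}(F).$$
To obtain it, scale each block and deduct the weight of everything above the block from its head.

If $3^{i(G)}-3^{i(F)}\ne3^{i(G')}-3^{i(F')}$, these exponents decide the comparison of $(F,G)$ with $(F',G')$ for large $T$. Otherwise there are two cases. If each term lies within one block, the plan decides. If not, then $i(F)=i(F')\neq i(G)=i(G')$, and the comparison is that of $\lambda(F,F')$ with $\lambda(G,G')$, where equal filters give 0. Again the plan decides. These rules define the table.

Conversely, take a realisation of the table and add to each head the weight of everything above it. The nested spans of the resulting block weightings are the logarithms of the quotients of the corresponding terms. ∎

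**Lemma 5.2.** *Let some blocks, called the core, be given with a plan that can be met. Let $\Lambda$ be a system of strict homogeneous linear inequalities with rational coefficients, whose variables are nested spans of the core and further positive unknowns. In polynomial time one can add blocks that are chains of two or three concepts, and extend the plan, so that the following hold.*

1. *If weightings of the core meet its plan and their spans extend to a solution of $\Lambda$, then the extended plan can be met.*
2. *If weightings order all nested spans as the extended plan does, then their core spans extend to a solution of $\Lambda$.*

*Proof.* Write each inequality with positive integer coefficients on both sides. For each variable $\zeta$ put $\zeta_0^\pm=\zeta$, and introduce positive unknowns with
$$\zeta_{j+1}^-<\zeta_j^-+\zeta_j^-,\qquad \zeta_{j+1}^+>\zeta_j^++\zeta_j^+ .$$
Then $\zeta_j^-\le2^j\zeta\le\zeta_j^+$, and both bounds can be approached arbitrarily closely. Expand the coefficients in binary, using the $\zeta_j^-$ on the larger side and the $\zeta_j^+$ on the smaller side. This does not change the solutions in the original variables.

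Next replace the $i$-th unknown outside the core by $x_i-x_{i-1}$, where $x_0<\dots<x_d$ are new variables, and move negative summands across. Each inequality now reads $g_1+\dots+g_a>g'_1+\dots+g'_b$, where every summand is a core span or some $x_i$. With two new variables $p,q$ for each inequality, rewrite it as
$$p+g_1+\dots+g_a+q\;>\;q+g_1'+\dots+g_b'+p .$$

Represent each $x_i$, $p$ and $q$ by the nested span of a two-element chain. A three-element chain has three nested spans: two *inputs*, which can take any positive values, and an *output*, which is their sum. Evaluate each side from left to right with one such chain per addition. Each input then has a *source*, which is a summand or the preceding output.

We define the extended plan on the positive spans and mirror it on the negative ones. First come the positive core spans in their given order, and then $x_0,\dots,x_d$. After these come, for each inequality in turn, its $p$, $q$ and outputs in the order
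$$p<p+g_1<\dots<p+\textstyle\sum g_i<q<q+g_1'<\dots<q+\sum g_i'<q+\sum g_i'+p<p+\sum g_i+q .$$
Insert every input of a larger side just below its source, and every input of a smaller side just above its source. Order inputs inserted at the same place arbitrarily.

If the nested spans are in this order, the last output of a larger side underestimates that side, and the last output of a smaller side overestimates it. So the inequality holds, which proves statement 2.

For statement 1, start from a solution. Choose $x_0$, and then each $p$ and $q$ in turn, sufficiently large. If every input equals its source, the displayed strict inequalities hold. Giving the inputs sufficiently small deviations from their sources, in the prescribed order, then meets the whole plan. ∎

### 5.2. A Square from Two Diamonds

We use a core of one of two kinds, each containing two diamonds. Diamond $i$ is formed by a filter $H_i$ and concepts $A_i,B_i$.

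* **Separate core.** There are two blocks. Block $i$ consists of a head and two incomparable concepts $A_i,B_i$, and $H_i$ contains only that head.
* **Shared core.** There is one block, consisting of a head and three concepts $A_1,A_2,B$. The concept $B=B_1=B_2$ is incomparable with both $A_i$, and $A_2$ is not above $A_1$. Here $H_1$ contains only the head, and $H_2=H_1\cup\{A_1\}$.

The numbers $\alpha_i,\beta_i,\gamma_i$ of Section 3 are nested spans, and the defects $\eta_i$ are linear in them.

The next lemma is a variant of the device in [15, 16]. With $t_0=1$, put
$$X=\sum_{i=0}^M4^{-i}t_i,\qquad Q=\sum_{i=0}^M16^{-i}t_i+2\sum_{0\le i<j\le M}4^{-i-j}t_{ij}.$$

**Lemma 5.3.** *If $0\le t_i\le1$ and $t_{ij}\ge\max(0,t_i+t_j-1)$, then $1\le X\le4/3$ and*
$$Q-X^2\ge\frac13\sum_i16^{-i}t_i(1-t_i).$$
*If all $t_i\in\{0,1\}$ and $t_{ij}=\max(0,t_i+t_j-1)$, then $Q=X^2$.*

*Proof.* We have
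$$t_it_j-t_{ij}\le\min\{t_it_j,\,(1-t_i)(1-t_j)\}\le t_i(1-t_i).$$
Expand $X^2$ and use $2\sum_{j>i}4^{-i-j}\le\frac23 16^{-i}$. In the integral case $t_i^2=t_i$ and $t_{ij}=t_it_j$. ∎

Let $\varphi$ be a 3-CNF formula with variables $1,\dots,M$, and put $\varepsilon=10^{-5}16^{-M}$. Give the two literals of variable $i$ the values $t_i$ and $1-t_i$. The system $\Lambda_\varphi$ requires that $0<t_i<1$ for $i\ge1$, that $t_{ij}>0$ and $t_{ij}>t_i+t_j-1$, and that the values in each clause sum to more than $3/4$. It further requires
$$\beta_1<\alpha_1,\qquad \eta_1<\varepsilon\beta_1, \tag{3}$$
$$10\beta_2<X\alpha_1,\qquad 100\alpha_2<X\alpha_1, \tag{4}$$
$$1000\,\eta_2>\varepsilon(Q-\varepsilon)\alpha_1. \tag{5}$$
In the core spans and the positive unknowns $t_i\alpha_1$ and $t_{ij}\alpha_1$, this is a homogeneous linear system of polynomial bit length.

**Lemma 5.4.** *Each core has a fixed plan, which can be met, with the following properties.*

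1. *If the spans of any weighting of the core extend to a solution of $\Lambda_\varphi$, then $\varphi$ is satisfiable.*
2. *If $\varphi$ is satisfiable, then there is such a weighting that meets the plan.*

*Proof.* (1) Lemma 3.1 and (3) give $\alpha_1/(1+2\alpha_1)<\varepsilon$, so $\alpha_1<\varepsilon(1+3\varepsilon)$. Lemma 3.1, (4) and (5) give
$$\varepsilon(Q-\varepsilon)\alpha_1<1000\,\alpha_2\beta_2<X^2\alpha_1^2 .$$
Hence $Q-X^2<\varepsilon+3\varepsilon X^2<7\varepsilon$. By Lemma 5.3, $t_i(1-t_i)<21\cdot10^{-5}$, so no $t_i$ lies in $[1/4,3/4]$. Each clause has a literal of value above $1/4$, and hence above $3/4$. Rounding satisfies $\varphi$.

(2) We first fix the plan. For any $X\in[1,4/3]$, give the heads weight 1 and choose the other weights so that
$$\alpha_1=\varepsilon,\qquad \beta_2=X\varepsilon/10,\qquad \alpha_2=X\varepsilon/100,$$
and, in a separate core, $\beta_1=\varepsilon/1000$. The weights of the corresponding concepts exceed these numbers by less than one per cent. So each is at least seven times the next, each is at least $\varepsilon/1000$, and their sum is below $2\varepsilon$.

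A non-zero linear form in these weights with integer coefficients in $[-2,2]$ therefore has the sign of its first non-zero coefficient. Its absolute value is at least $\varepsilon/1500>4\varepsilon^2$. In particular, the sign of every span is fixed.

Two distinct spans $(F,G)$ and $(F',G')$ compare by the sign of $w(G)w(F')-w(F)w(G')$. This expression is a linear form of the kind just described, plus a remainder of absolute value at most $4\varepsilon^2$. If the form is non-zero, it decides. If it is zero, then $w(G)-w(F)$ and $w(G')-w(F')$ are the same non-zero form $c$. All four filters then lie in one block, $F\neq F'$, and the expression equals $c\,(w(F')-w(F))$. Both factors are non-zero and have fixed signs. So the spans are in a strict order that depends neither on $X$ nor on $M$. This order is the plan.

Now take the 0–1 values $t_i$ and $t_{ij}=t_it_j$ of a satisfying assignment, and the weights above for the resulting $X$. Then (3) holds by $w(B_1)<w(A_1)$ and Lemma 3.1. Since $Q=X^2$, the same lemma gives
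$$1000\,\eta_2\ge X^2\varepsilon^2(1-X\varepsilon/5)>\varepsilon^2(Q-\varepsilon),$$
which is (5).

Finally, move $t_1,\dots,t_M$ slightly into $(0,1)$, choose the $t_{ij}$ slightly above their lower bounds, and choose $\alpha_2,\beta_2$ slightly below the bounds in (4). The plan and all conditions that already held strictly are retained. ∎

### 5.3. Arbitrary Lattices

It remains to find one of our two constructions inside a given lattice.

**Theorem 5.5.** *There are a polynomial $P$ and an algorithm with the following property. Its input is a 3-CNF formula $\varphi$ and a lattice $\mathcal L$, listed with its filters, that has at least two incomparable pairs and a chain of at least $P(|\varphi|)$ concepts. In time polynomial in the size of this input, it computes a plausible tie-free assessment on $\mathcal L$ that is preservable iff $\varphi$ is satisfiable.*

*Proof.* If two incomparable pairs share a concept, their three concepts and the join of these form a shared core.

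Otherwise take any two incomparable pairs. Each concept of one is comparable with each concept of the other, so one pair lies entirely above the other. Take the join of each pair as its head. The lower head is strictly below both concepts of the upper pair. We obtain a separate core with one block above the other.

Remove the core, the top and the bottom from a longest chain. Classify the remaining concepts by whether they are above, below or incomparable with each of the at most four concepts $A_i,B_i$. Some class $Y$ has at least $(P(|\varphi|)-8)/81$ members. We choose $P$ so that this suffices in both of the following cases.

*Case 1: the members of $Y$ are incomparable with some $A_i$ or $B_i$.* This concept, the top, the bottom and any $n-2$ members of $Y$ form a copy of $\mathcal N_n$. Since NP is contained in $\exists\mathbb R$, Theorem 4.5 gives a table on such a copy, with $n$ polynomial in $|\varphi|$, that is realisable iff $\varphi$ is satisfiable.

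*Case 2: the members of $Y$ are comparable with all $A_i$ and $B_i$.* For each core block, $Y$ then lies above all its non-head concepts or below all of them. In the first situation it also lies above their join. So $Y$ lies above, below or between the core blocks.

Cut from $Y$ the short chains that Lemma 5.2 requires for $\Lambda_\varphi$. Add the bottom, and the top if it is missing, as one-element blocks. Together with the core these form a stack inside $\mathcal L$. Lemmas 5.1, 5.2 and 5.4 give a table on this stack that is realisable iff $\varphi$ is satisfiable.

In both cases Lemmas 2.3 and 2.2 complete the proof. ∎

Call a system of constraints on assessments *checkable* if the set of assessments that violate it is in NP. Every finite list of constraints of the form used in Definition 2.1 is checkable. So are infinite cancellation schemes that express the solvability of a linear system computable in polynomial time.

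**Corollary 5.6.** *Let $(\mathcal L_n)$ be an explicit sequence of lattices, in the sense of Section 1.1, each with at least two incomparable pairs. Then preservability on this sequence is NP-hard, even for plausible tie-free assessments. Unless NP = coNP, no checkable system of constraints is necessary and sufficient for their preservability.*

*Proof.* An antichain of size $a$ gives $2^a-1$ distinct filters, so the antichains of $\mathcal L_n$ have size $O(\log n)$. By Dilworth's theorem, $\mathcal L_n$ has a chain of $\Omega(n/\log n)$ concepts. Thus Theorem 5.5 applies with $n$ polynomial in $|\varphi|$. A checkable characterisation would place unsatisfiability in NP. ∎

**Example 5.1.** Attach a chain below the pentagon $\mathcal N_4$. The resulting lattices have exactly two incomparable pairs, and preservability on them is NP-hard. After deleting one of the two inner concepts on the long side of the pentagon, it is decidable in polynomial time. Two four-element Boolean lattices placed above a chain give a hard sequence of distributive lattices.

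## 6. Conclusions

On explicit sequences of lattices, and assuming NP ≠ coNP, the plausibility constraints of [1] can be completed to a checkable characterisation of total preservation with one incomparable pair, and cannot with two or more. On a chain with one additional concept, even a single correction to a matching measure is $\exists\mathbb R$-complete to accommodate and may require exponentially many bits.

We have not determined whether the problem lies in NP for a fixed number of incomparable pairs. Corollary 5.6 also does not cover lattices with superpolynomially many filters, where the expert's table is itself very large. Finally, our constructions rely on comparisons between very close matching values. It remains to be seen how much of the difficulty survives when differences below a fixed tolerance may be ignored.
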